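# On the minimum strength of covariates to overturn an insignificant result with robust standard errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsao, Perry and Cinelli (2024) found the largest classical t-statistic that added covariates of bounded partial $R^2$ can produce. We solve the corresponding problem for cluster-robust standard errors, in a form that contains their bound. If each cluster has more observations than the rank of its data, the attainable combinations of strengths, estimate and cluster scores form an explicit convex set. The maximum t-statistic is then given exactly by semidefinite programming. The bound remains valid for all cluster sizes, including the heteroskedasticity-robust case, and we give a finite-sample guarantee of near attainment when leverages are small. Exact computation in the heteroskedasticity-robust case is NP-hard. With clustering, a covariate explaining about 1% of the outcome can double a t-statistic without moving the estimate.

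## 1. Introduction

Whether a regression coefficient is declared significant usually depends on a robust standard error. An experimenter who randomizes villages will cluster by village (Liang and Zeger, 1986). The analyst of an observational study will at least allow for heteroskedasticity (White, 1980). Either may wonder whether an insignificant result would survive the inclusion of further covariates, measured or not.

For classical standard errors the matter is settled. Following Hosman, Hansen and Holland (2010) and Cinelli and Hazlett (2020), Tsao, Perry and Cinelli (2024) maximize the t-statistic over covariates of bounded strength. Their argument uses the fact that two partial $R^2$ values determine the new standard error. Robust standard errors lack this property. Wainstein and Hazlett (2026) obtain an approximate formula for them by assuming that all squared residuals shrink in the same proportion. Strezhnev (2026) corrects the sensitivity analysis of the point estimate for clustered assignment. Neither gives a worst case for the robust t-statistic. How large can it become? Can its maximum be computed? And is it still hard to reach significance through the standard error alone?

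This paper answers the three questions. We first describe everything that added covariates can do jointly to the estimate and the cluster scores. Under a rank condition, this yields the exact maximum adjusted t-statistic. We next treat small clusters, where that condition fails. Finally, we derive robustness values and illustrate them in a cluster-randomized design. The theorems concern the algebra of least squares and assume no sampling model.

## 2. Preliminaries

### 2.1 Problem setup

Let $Y$ and $D$ be $n$-vectors and $\mathbf X$ an $n\times p$ matrix, with $[\mathbf X,D,Y]$ of full column rank. Put $df=n-p-1$. The observations are divided into $G\ge2$ clusters, and a subscript $g$ selects the rows of cluster $g$. For $x,y\in\mathbb R^n$, write
$$x\circ y:=\big(\langle x_g,y_g\rangle\big)_{g=1}^G\in\mathbb R^G .$$
The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ is the sum of absolute values.

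The restricted regression of $Y$ on $D$ and $\mathbf X$ has coefficient $\hat\lambda_r$ on $D$ and residual $e$. Let $d=D^{\perp\mathbf X}$ be the residual of $D$ on $\mathbf X$. We choose units so that $\|d\|=\|e\|=1$, which affects no t-statistic or partial $R^2$. For the null hypothesis $\lambda=\lambda_0$, set
$$f:=\hat\lambda_r-\lambda_0,\qquad s_r:=d\circ e,\qquad \mathcal V:=\operatorname{span}(\mathbf X,D)^\perp .$$

The long regression adds a matrix $\mathbf Z$ with any number of columns. Its strengths are $R_Y:=R^2_{Y\sim\mathbf Z|D\mathbf X}$ and $R_D:=R^2_{D\sim\mathbf Z|\mathbf X}$, both assumed below one. Let $\hat\lambda$ be the new coefficient on $D$, let $b$ be the new residual, and let
$$w:=D^{\perp\mathbf X,\mathbf Z}\big/\|D^{\perp\mathbf X,\mathbf Z}\|^2 .$$
By the Frisch–Waugh–Lovell theorem, $\hat\lambda=\langle w,Y\rangle$, and the cluster-robust standard error is the norm of the vector of *cluster scores* $w\circ b$ (see Ding, 2021). The two robust t-statistics are therefore
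$$t_r=\frac{f}{\|s_r\|},\qquad t=\frac{\hat\lambda-\lambda_0}{\|w\circ b\|}.$$
Clusters of size one give White's standard error. We use the conventions $0/0=0$ and $|x|/0=\infty$ for $x\neq0$.

### 2.2 Classical omitted variable formulas

The benchmark for our results is the following.

**Theorem 1** (Tsao, Perry and Cinelli, 2024). *Let $0<\bar R_Y<1$. Over matrices $\mathbf Z$ with $m$ columns, $R_Y\le\bar R_Y$ and $R_D\le\bar R_D$, the largest absolute classical t-statistic is*
$$\sqrt{df-m}\;\frac{|f|\sqrt{1-R_D}+\sqrt{R_YR_D}}{\sqrt{1-R_Y}},\tag{1}$$
*evaluated at $R_Y=\bar R_Y$ and $R_D=\min\{\bar R_D,\ \bar R_Y/(f^2+\bar R_Y)\}$.*

This is an optimization over two numbers. A robust standard error also depends on *which* observations $\mathbf Z$ explains, so we must optimize over $\mathbf Z$ itself.

## 3. Results

Fix $\bar R_Y,\bar R_D\in[0,1)$, and call $\mathbf Z$ *admissible* if $R_Y\le\bar R_Y$ and $R_D\le\bar R_D$. Proofs are in the appendix.

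### 3.1 On the maximum adjusted robust t-statistic

**Definition 1** (Profile and maximum adjusted t-statistic). The *profile* of $\mathbf Z$ is
$$(\nu,\beta,c,s):=\Big(\frac1{1-R_D},\ 1-R_Y,\ \hat\lambda-\hat\lambda_r,\ w\circ b\Big).$$
We write $t^{\max}=t^{\max}(\bar R_Y,\bar R_D)$ for the supremum of $|t|=|f+c|/\|s\|$ over admissible $\mathbf Z$.

**Definition 2** (The set $\mathcal C$ and the bound $T$). Let $\mathcal C$ consist of the points $(\nu,\beta,c,s)$ with $\beta>0$ for which some $w,b\in\mathbb R^n$ satisfy
$$w-d\in\mathcal V,\quad b\in\mathcal V,\quad\langle w,e\rangle=c,\quad\langle b,e\rangle=\beta,\quad\sum_g s_g=0,\tag{2}$$
$$P:=\nu-\|w\|^2\ge0,\quad Q:=\beta-\|b\|^2\ge0,\quad\|s-w\circ b\|_1\le\sqrt{PQ}.\tag{3}$$
A point of $\mathcal C$ is *feasible* if $\nu\le1/(1-\bar R_D)$ and $\beta\ge1-\bar R_Y$. Let $T$ be the supremum of $|f+c|/\|s\|$ over feasible points.

We say that the *rank condition* holds if every cluster $g$ has more than $\operatorname{rank}[\mathbf X_g,D_g,Y_g]$ observations. Clusters of size $p+3$ always suffice. Cluster fixed effects, however numerous, add at most one to this rank.

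**Theorem 2** (Exact solution to $t^{\max}$).

1. *Every profile belongs to $\mathcal C$.*
2. *The set $\mathcal C$ is convex. Specifically, (3) holds if and only if there are numbers $A_g,B_g$ with $\sum_gA_g=\nu$, $\sum_gB_g=\beta$ and*
$$\begin{pmatrix}A_g&s_g&w_g^\top\\ s_g&B_g&b_g^\top\\ w_g&b_g&I\end{pmatrix}\succeq0\qquad\text{for every }g.\tag{4}$$
3. *Under the rank condition, every point of $\mathcal C$ is the profile of a matrix $\mathbf Z$ with two columns.*

*Hence $t^{\max}\le T$ for every data set, and $t^{\max}=T$ under the rank condition.*

For a critical value $t^*>0$, we have $T>t^*$ exactly when one of the two concave functions
$$\pm(f+c)-t^*\|s\|$$
has a positive maximum over the feasible points. Both maximizations are semidefinite programs. Under the rank condition, they either certify that no admissible covariates overturn the result or lead, through the proof, to two covariates that do. Bisection on $t^*$ gives $T$.

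**Remark 1.** Discarding the scores recovers the classical bound. From (2), we have $c=\langle w-d,e-b\rangle+\langle w,b\rangle$, with $\|w-d\|^2=\nu-1-P$ and $\|e-b\|^2=1-\beta-Q$. Since $\sum_gs_g=0$, (3) gives $|\langle w,b\rangle|\le\sqrt{PQ}$. By Cauchy–Schwarz, $|c|\le\sqrt{(\nu-1)(1-\beta)}$. Substituting this in the classical statistic $\sqrt{df-m}\,|f+c|/\sqrt{\nu\beta}$ gives (1).

**Remark 2.** Theorem 2 applies to any standard error that is a function of the profile. Examples are $(s^\top\Omega s)^{1/2}$ for a fixed $\Omega\succeq0$, and the larger of the classical and robust standard errors. Degrees-of-freedom multipliers can be absorbed into $t^*$.

**Remark 3.** Suppose $\bar R_Y$ and $\bar R_D$ are the joint strengths of a list of observed controls. Every subset of the list is then admissible, so $T$ bounds the robust t-statistic of every such specification.

In Theorem 1, additional columns of $\mathbf Z$ give no advantage. With robust standard errors they can (Theorem 5), so a single covariate needs its own answer.

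**Theorem 3** (A single covariate). *Assume the rank condition, and let $a\ge0$ and $0\le R_Y<1$. The pairs $(c,s)$ produced by single covariates with strengths $R_D=a^2/(1+a^2)$ and $R_Y$ are exactly*
$$c=-a\rho,\qquad s=s_r-(\rho d+ae)\circ y+a\rho\,\pi,$$
*where $\rho=\pm\sqrt{R_Y}$, and $y\in\mathcal V$ and $\pi\in\mathbb R^G$ satisfy*
$$\langle y,e\rangle=\rho,\qquad \|y_g\|^2\le\pi_g,\qquad \sum_g\pi_g=1 .$$

For each pair of strengths and each sign of $\rho$, the smallest standard error is thus the value of a second-order cone program.

### 3.2 On small clusters and heteroskedasticity

The rank condition fails for White's standard error. Nevertheless, every feasible point is nearly attained when no cluster is influential. Define
$$\mathcal L:=\operatorname{span}(\mathbf X,D,Y),\qquad h:=\max_g\ \max_{x\in\mathcal L,\,\|x\|=1}\|x_g\|^2,\qquad k:=2p+6 .$$
For clusters of size one, $h$ is the largest leverage of $[\mathbf X,D,Y]$.

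**Theorem 4** (Near attainment for arbitrary clusters). *Let $\bar R:=\min\{\bar R_Y,\bar R_D\}>0$, and suppose $\tau:=(kh/\bar R)^{1/4}\le1/2$. For every feasible $(\nu,\beta,c,s)$ there is an admissible two-column $\mathbf Z$ with $\hat\lambda-\hat\lambda_r=(1-4\tau^2)c$ and robust standard error at most*
$$(1+4\tau)\big(\|s\|+4\tau^2\|s_r\|\big)+\frac{4h\sqrt k+18\tau/\sqrt G}{\sqrt{1-\bar R_D}}.$$

**Corollary 1** (Asymptotic sharpness). *Consider a sequence of problems with $\bar R_D$ bounded away from one, $kh/\bar R\to0$, $h\sqrt{kG}\to0$ and $\|s_r\|=O(G^{-1/2})$. If $\sqrt G\|s\|$ is bounded away from zero over feasible points, then*
$$(1-o(1))\,T\le t^{\max}\le T.$$

**Remark 4.** The last assumption can be checked by minimizing $\|s\|$ over feasible points. There is also a simple sufficient condition. By (3) and Cauchy–Schwarz,
$$\|s-s_r\|_1\le\sqrt{PQ}+\|w-d\|\|b\|+\|b-e\|\le\sqrt{(\nu-1)\beta}+\sqrt{1-\beta}.$$
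Hence $\sqrt G\|s\|\ge\|s_r\|_1-\sqrt{\bar R_D/(1-\bar R_D)}-\sqrt{\bar R_Y}$.

**Example 1.** Take clusters of size one, fixed $p$, and i.i.d. rows with finite fourth moments and a nonsingular second-moment matrix. Almost surely, $h=o(n^{-1/2})$ and $\|s_r\|=O(n^{-1/2})$. The rate conditions then hold for fixed positive bounds, and also for bounds of order $n^{-1/2}$. For Gaussian data with an intercept, $\|s_r\|_1\to2/\pi$.

One cannot expect an efficient method that is exact for all designs.

**Theorem 5** (Hardness). *Let the clusters have size one, let $\mathbf X$ be a constant, and let $\bar R_Y=\bar R_D=1/2$. Given integer data, it is NP-hard to decide whether $t^{\max}=\infty$. Moreover, for some such data $t^{\max}=\infty$, although $|t|$ is bounded over admissible single covariates.*

The proof also shows that the last assumption of Corollary 1 cannot be dropped.

### 3.3 On the minimal strength needed for a reversal

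We adapt the extreme robustness values of Tsao, Perry and Cinelli (2024).

**Definition 3** (Extreme robustness values for insignificance). Let $\mathrm{XRVI}^0$ be the infimum of $R_Y$ over covariates with $R_D=0$ and $|t|>t^*$. Let $\mathrm{XRVI}^1$ be the same infimum with $R_D$ unrestricted.

Let $d^{(g)}$ equal $d$ on cluster $g$ and zero elsewhere. Let $K$ be the Gram matrix of the projections of $d^{(1)},\dots,d^{(G)}$ on $\mathcal V$. Let $\theta$ be the partial $R^2$ of $Y$ with $d^{(1)},\dots,d^{(G)}$, given $D$ and $\mathbf X$.

**Theorem 6** (Explicit expressions). *Assume the rank condition, and let $r:=|t_r|/t^*\in(0,1)$.*

1. *For $0<R<1$, we have $t^{\max}(R,0)=|f|/\sqrt{v(R)}$, where*
$$v(R)=(1-R)\,\sup_{\mu>0}\ \mu\left[\frac{1-R}{1-s_r^\top(K+\mu I)^{-1}s_r}-1\right].$$
2. *We have*
$$\mathrm{XRVI}^0\le\frac{1-(2r-1)\theta-\sqrt{(1-\theta)\{1-(2r-1)^2\theta\}}}{2}\le(1-r)\theta.\tag{5}$$
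*The first inequality is an equality if the nonzero eigenvalues of $K$ are equal.*
3. *If $\dfrac{\bar R_Y}{1-\bar R_Y}\cdot\dfrac{\bar R_D}{1-\bar R_D}\ge\|s_r\|_1^2$, then $t^{\max}=\infty$. In particular, $\mathrm{XRVI}^1=0$.*

**Remark 5.** Apart from a degrees-of-freedom correction, the classical values are $\mathrm{XRVI}^0=1-r^2$ and $\mathrm{XRVI}^1=(t^{*2}-t_r^2)/(df+t^{*2})$. Under the rank condition, inserting a cluster-robust t-statistic into either formula always overstates the strength needed for a reversal.

## 4. Numerical example

Consider a trial with clusters of a common size of at least three. Half of the clusters are treated, and $\mathbf X$ is a constant. The rank condition holds because each cluster's data have rank at most two.

The vectors $d^{(g)}$ are orthogonal, have equal length, and span a space containing $\mathbf X$ and $D$. Hence $K$ is a multiple of a projection, and the first inequality in (5) is an equality. Here $\theta$ is the between-cluster share of residual variation, the quantity that Strezhnev (2026) uses to rescale bias bounds.

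| $t_r$ | 0.5 | 1.0 | 1.5 |
|---|---:|---:|---:|
| Classical formula $1-r^2$ | 93.8% | 75.0% | 43.8% |
| Cluster-robust, $\theta=0.25$ | 14.3% | 6.7% | 1.8% |
| Cluster-robust, $\theta=0.05$ | 2.8% | 1.3% | 0.3% |

*Table 1. Values of $\mathrm{XRVI}^0$ for $t^*=2$.*

Suppose $t_r=1$ and $\theta=0.05$, and consider a covariate orthogonal to the treatment with $R_Y=1.3\%$. Rescaling the standard error by the classical factor $\sqrt{1-R_Y}$ predicts $t\approx1.007$. In fact, such a covariate can give $t>2$.

## 5. Discussion

Two partial $R^2$ values do not determine a robust standard error, but they still support a sharp sensitivity analysis. No further sensitivity parameter is needed. The cost is that a convex program using the data replaces a formula using only the regression table.

The difficulty of reversing a low t-statistic through precision alone depends on the standard error in use. With clustering, only the fraction $\theta$ of the residual variation enters the scores, and a covariate need only explain part of that fraction. These are worst cases, and we make no claim about how often they occur.

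Two problems remain. We have not shown that $T$ is sharp over subsets of a given list of observed controls. Also, although Theorem 2 describes how a significant result can become insignificant, that question requires making $\|s\|$ large over $\mathcal C$, which is not a convex program.

## Appendix: Deferred proofs

**Lemma 1.** *A pair $(w,b)$ arises from some $\mathbf Z$ if and only if*
$$w-d\in\mathcal V,\qquad b\in\mathcal V,\qquad\langle w,b\rangle=0,\qquad\|b\|^2=\langle b,e\rangle>0.\tag{6}$$
*Two columns then suffice, and the profile is $(\|w\|^2,\|b\|^2,\langle w,e\rangle,w\circ b)$.*

*Proof.* Given $\mathbf Z$, we have $w\perp\mathbf X$ and $\langle w,d\rangle=\langle w,D\rangle=1$, so $w-d\in\mathcal V$. The residual $b$ is orthogonal to $\operatorname{span}(\mathbf X,D,\mathbf Z)$, which contains $w$ and $e-b$. This gives (6). The profile follows from the definition of partial $R^2$ and from $\langle w,Y\rangle=\hat\lambda_r+\langle w,e\rangle$.

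Conversely, given (6), take
$$Z_1=d-w/\|w\|^2,\qquad Z_2=e-\langle w,e\rangle d-b .$$
Both are orthogonal to $w$ and $b$. Since $D-w/\|w\|^2\in\operatorname{span}(\mathbf X,\mathbf Z)$, we get $D^{\perp\mathbf X,\mathbf Z}=w/\|w\|^2$. Since $Y-b\in\operatorname{span}(\mathbf X,D,\mathbf Z)$, the long residual is $b$. ∎

The next proof realizes the slack of a semidefinite relaxation in unused directions. This device is familiar from quadratic programming (Beck, 2007; Wang and Kılınç-Karzan, 2022).

*Proof of Theorem 2.* Part 1 follows from Lemma 1, with $P=Q=0$.

For part 2, put $\sigma=s-w\circ b$, $P_g=A_g-\|w_g\|^2$ and $Q_g=B_g-\|b_g\|^2$. By Schur complements, (4) says that $P_g,Q_g\ge0$ and $\sigma_g^2\le P_gQ_g$. Summing and applying Cauchy–Schwarz gives (3).

Conversely, given (3), take $P_g=P\pi_g$ and $Q_g=Q\pi_g$, where $\pi_g=|\sigma_g|/\|\sigma\|_1$. If $\sigma=0$, use any probability vector $\pi$. Then (4) holds. Thus $\mathcal C$ is a projection of a set defined by linear constraints and linear matrix inequalities, and is convex.

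For part 3, let $\mathcal L_g$ be the column space of $[\mathbf X_g,D_g,Y_g]$. Replace $w_g$ and $b_g$ by their projections on $\mathcal L_g$. This preserves (2). It also preserves (4), since their Gram matrix can only decrease in the semidefinite order. Define $P,Q,\sigma$ from the projected vectors.

We claim that there are $\alpha,\gamma\in\mathbb R^G$ with
$$\|\alpha\|^2=P,\qquad\|\gamma\|^2=Q,\qquad\alpha_g\gamma_g=\sigma_g\quad\text{for all } g .$$
If $\sigma=0$, support $\alpha$ and $\gamma$ on different coordinates. Otherwise $Q>0$. Take a probability vector $\pi$ that is positive on the support of $\sigma$. Set $\gamma_g=\sqrt{Q\pi_g}$, and set $\alpha_g=\sigma_g/\gamma_g$ on that support and zero elsewhere. When $\pi_g=|\sigma_g|/\|\sigma\|_1$, we have $\|\alpha\|^2=\|\sigma\|_1^2/Q\le P$. As the mass of one coordinate in the support is moved to another coordinate, $\|\alpha\|^2$ varies continuously and tends to infinity. It therefore takes the value $P$, which proves the claim.

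The rank condition provides a unit vector $z^{(g)}$ supported on cluster $g$ and orthogonal to $\mathcal L_g$. Put
$$w'=w+\sum_g\alpha_gz^{(g)},\qquad b'=b+\sum_g\gamma_gz^{(g)} .$$
These vectors satisfy (2), with $\|w'\|^2=\nu$, $\|b'\|^2=\beta$ and $w'\circ b'=s$. In particular $\langle w',b'\rangle=\sum_gs_g=0$, and Lemma 1 applies. ∎

*Proof of Theorem 3.* A covariate in $\operatorname{span}(\mathbf X)$ has the same profile as $z^{(1)}$, so we may ignore that case. Otherwise, since $R_D<1$, we can rescale $Z$ so that $Z^{\perp\mathbf X}=ad+y$, with $a\geq 0$ and $y\in\mathcal V$ a unit vector. Put $\rho=\langle y,e\rangle$. Then
$$R_D=\frac{a^2}{1+a^2},\qquad R_Y=\rho^2,\qquad w=d-ay,\qquad b=e-\rho y .$$
Expanding $\langle w,e\rangle$ and $w\circ b$ gives the stated formulas with $\pi=y\circ y$.

Conversely, given $(y,\pi)$, project each $y_g$ on $\mathcal L_g$ and add a multiple of $z^{(g)}$ to make $\|y_g\|^2=\pi_g$. The new $y$ is a unit vector in $\mathcal V$, with $d\circ y$ and $e\circ y$ unchanged. Take $Z=ad+y$. ∎

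Theorem 4 rests on a rounding lemma. Its first step is in the spirit of the Shapley–Folkman argument (Aubin and Ekeland, 1976). Let $H$ be the orthogonal projection on $\mathcal L$.

**Lemma 2.** *Let $\tau>0$, $0<\varepsilon\le\tau^2\le1/4$ and $\eta:=kh\le\tau^2\varepsilon$. Suppose $\sum_gs_g=0$ and*
$$P:=1-\|u\|^2\ge0,\qquad Q:=1-\|v\|^2\ge0,\qquad\|s-u\circ v\|_1\le\sqrt{PQ}.\tag{7}$$
*Then there are orthogonal vectors $u^*,v^*$ with $Hu^*=Hu$, $Hv^*=Hv$, $\|u^*\|^2\le1+4\varepsilon$, $1\le\|v^*\|^2\le1+4\varepsilon$ and*
$$\|u^*\circ v^*\|\le(1+4\tau)\|s\|+4h\sqrt k+18\tau/\sqrt G .$$

*Proof.* Since $h\ge1/G$, we have $k/G\le\eta\le\varepsilon\le1/4$.

*Step 1: confine the discrepancy to $k$ clusters.* Let $\sigma=s-u\circ v$, and suppose its support $F$ contains more than $k$ clusters. Then $P,Q>0$. Put $\kappa=\sqrt{P/Q}$, and let $J$ multiply cluster $g$ by $\operatorname{sign}(\sigma_g)$.

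Choose a unit vector $z$ supported on $F$ with
$$z\perp\mathcal L,\qquad Jz\perp\mathcal L,\qquad z\perp v,\qquad Jz\perp u .$$
This is possible because these are $2(p+2)+2=k$ linear conditions. For $\xi\ge0$, set $u(\xi)=u+\xi\kappa Jz$ and $v(\xi)=v+\xi z$. Then
$$P(\xi)=\kappa^2(Q-\xi^2),\qquad Q(\xi)=Q-\xi^2,\qquad\sum_g\operatorname{sign}(\sigma_g)\,\sigma_g(\xi)=\|\sigma\|_1-\kappa\xi^2 .$$

By the last identity, there is a first $\xi$ at which some $\sigma_g(\xi)$ with $g\in F$ vanishes, and it satisfies $\xi^2\le\|\sigma\|_1/\kappa\le Q$. No sign has changed before then, so
$$\|\sigma(\xi)\|_1=\|\sigma\|_1-\kappa\xi^2\le\kappa(Q-\xi^2)=\sqrt{P(\xi)Q(\xi)} .$$
Thus (7), $Hu$ and $Hv$ are preserved while the support shrinks. Repeating, we may assume that $\sigma$ vanishes outside a set $E$ of exactly $k$ clusters.

*Step 2: make both vectors vanish on $E$.* Let $\Pi$ be the coordinate projection on $E$, so that $\|\Pi H\|^2\le\eta$ in operator norm. The matrix $N=(I-\Pi H\Pi)^{-1}$ is positive definite, commutes with $\Pi$, and has norm at most $4/3$. For $x\in\mathbb R^n$, define
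$$x'=x-(I-H)N\Pi x .$$
Then $Hx'=Hx$ and $\Pi x'=0$. Outside $E$, the difference $x'-x$ agrees with $HN\Pi x$, a vector in $\mathcal L$ of norm at most $\frac43\sqrt\eta\,\|x\|$. Consequently,
$$\|x'_g-x_g\|\le\tfrac43h\sqrt k\,\|x\|\qquad(g\notin E).\tag{8}$$

We need two bounds on $\delta:=\langle u',v'\rangle$. First, $\sum_{g\notin E}\langle u_g,v_g\rangle=-\sum_{g\in E}s_g$, so
$$|\delta|\le\sqrt k\|s\|+\tfrac83\sqrt\eta+\tfrac{16}9\eta\le\sqrt k\|s\|+4\sqrt\eta.\tag{9}$$

For the second bound, write $\hat x=\Pi Hx$, $\check x=\Pi(I-H)x$ and $[x,y]=\langle x,Ny\rangle$. Expanding and using $\Pi(I-H)N\Pi=\Pi$ gives
$$\langle x',y'\rangle=\langle x,y\rangle+[\hat x,\hat y]-[\check x,\check y].$$
Define
$$P'=P+[\hat u,\hat u]+[\check u,\check u]+\varepsilon,\qquad Q'=Q+[\hat v,\hat v]+[\check v,\check v]+\varepsilon .$$
We have $|\langle u,v\rangle|=|\sum_g\sigma_g|\le\sqrt{PQ}$, so Cauchy–Schwarz gives $\delta^2\le P'Q'$. Also,
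$$\|u'\|^2+P'=1+2[\hat u,\hat u]+\varepsilon\le1+\tfrac83\eta+\varepsilon\le1+4\varepsilon,\tag{10}$$
and likewise $\|v'\|^2+Q'\le1+4\varepsilon$.

*Step 3: restore orthogonality.* There are $\alpha,\gamma\ge0$ with
$$\alpha\gamma=|\delta|,\qquad\alpha^2\le P',\qquad\gamma^2\le Q',\qquad\max\{\alpha,\gamma\}\le\mu:=\sqrt\varepsilon+|\delta|/\sqrt\varepsilon .$$
To see this, suppose by symmetry that $P'\le Q'$. If $|\delta|\le P'$, take $\alpha=\gamma=\sqrt{|\delta|}$. Otherwise take $\alpha=\sqrt{P'}$ and $\gamma=|\delta|/\alpha$, noting that $\sqrt\varepsilon\le\alpha<\sqrt{|\delta|}\le\mu$.

Select one observation from each cluster outside $E$. Consider the vectors supported on these observations, with entries in $[-1,1]$, that are orthogonal to $\mathcal L$, $u'$ and $v'$. They form a nonempty polytope. Any vertex has at least $G-k-(p+4)\ge G/2$ entries equal to $\pm1$. Normalizing a vertex gives a unit vector $z$ with $\max_g\|z_g\|\le\sqrt{2/G}$.

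Since $k>p+2$, there is also a unit vector $z^E\perp\mathcal L$ supported on $E$. Put
$$u^*=u'+\alpha z,\qquad v^*=v'-\operatorname{sign}(\delta)\gamma z+\zeta z^E,$$
where $\zeta\ge0$ is the smallest value for which $\|v^*\|\ge1$. These vectors are orthogonal and have the required projections. By (10), they also have the required norms.

It remains to bound the scores. They vanish on $E$, because $u^*$ does. For $g\notin E$,
$$\langle u^*_g,v^*_g\rangle=s_g+\langle u^*_g-u_g,v_g\rangle+\langle u^*_g,v^*_g-v_g\rangle .$$
By (8), both differences have norm at most $\omega:=\frac43h\sqrt k+\mu\sqrt{2/G}$. Hence
$$\|u^*\circ v^*\|\le\|s\|+\omega(\|v\|+\|u^*\|)\le\|s\|+(1+\sqrt2)\omega .$$
Finally, (9) and $k/G\le\eta\le\tau^2\varepsilon$ give $\mu/\sqrt G\le\tau\|s\|+5\tau/\sqrt G$. Substitution proves the lemma. ∎

*Proof of Theorem 4.* Put $\varepsilon=\tau^2\bar R$, so that $kh=\tau^2\varepsilon$. By convexity, $\mathcal C$ contains
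$$(\tilde\nu,\tilde\beta,\tilde c,\tilde s):=(1-4\tau^2)(\nu,\beta,c,s)+4\tau^2(1,1,0,s_r).$$
This point satisfies
$$\tilde\nu\le\frac{1-4\varepsilon}{1-\bar R_D},\qquad 1\ge\tilde\beta\ge1-\bar R_Y+4\varepsilon.\tag{11}$$
Let $(w,b)$ satisfy (2)–(3) for it. Apply Lemma 2 to $u=w/\sqrt{\tilde\nu}$, $v=b/\sqrt{\tilde\beta}$ and the scores $\tilde s/\sqrt{\tilde\nu\tilde\beta}$. Define
$$w^*=\sqrt{\tilde\nu}\,u^*,\qquad b^*=\sqrt{\tilde\beta}\,v^*/\|v^*\|^2 .$$
This pair satisfies (6), with
$$\langle w^*,e\rangle=\tilde c,\qquad\|w^*\|^2\le(1+4\varepsilon)\tilde\nu,\qquad\|b^*\|^2\ge\tilde\beta/(1+4\varepsilon).$$
By (11), the matrix given by Lemma 1 is admissible. Its standard error is at most $\sqrt{\tilde\nu\tilde\beta}\,\|u^*\circ v^*\|$. The result follows from Lemma 2, (11) and $\|\tilde s\|\le\|s\|+4\tau^2\|s_r\|$. ∎

*Proof of Corollary 1.* The feasible set is compact and $s\ne0$ on it, so some feasible point has $|f+c|=T\|s\|$. Also $|f|\le T\|s_r\|$, and $\|s_r\|=O(\|s\|)$. Since $\tau\to0$, the covariates of Theorem 4 give
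$$|\hat\lambda-\lambda_0|\ge(1-4\tau^2)|f+c|-4\tau^2|f|\ge(1-o(1))\,T\|s\| .$$
Their standard error is at most $(1+o(1))\|s\|$. ∎

*Proof of Theorem 5.* The PARTITION problem asks whether a list of positive integers has a sublist with half the total sum. It is NP-complete (Karp, 1972).

Given such a list with sum $A$, double its length by appending zeros, and call the result $x_1,\dots,x_q$. Put $B=3A^2$ and $\ell_j=B+x_j$. Any solution for the original list can be padded to have $q/2$ elements, and then splits the $\ell_j$ evenly. Conversely, suppose $I$ splits the $\ell_j$ evenly. Then $B(2|I|-q)=A-2\sum_{j\in I}x_j$, and both sides vanish because $A<B$. So the two lists have the same answer.

For each $j$, create four observations with $(D_i,Y_i-D_i)=(\pm\ell_j,\pm\ell_j)$, and take $\lambda_0=0$. Then $d\propto D$, $e\propto Y-D$, $|d_i|=|e_i|$ and $f=1$. For a set $S$ of observations, let $x_S$ denote $x$ with its entries outside $S$ set to zero.

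Suppose $I$ splits the $\ell_j$ evenly. Let $S$ contain the two observations of item $j$ with $D_i>0$ if $j\in I$, and the two with $D_i<0$ otherwise. Then $w=2d_S$ and $b=e_{S^c}$ satisfy (6), with profile $(2,\frac12,0,0)$. Thus $t^{\max}=\infty$.

Conversely, suppose $t^{\max}=\infty$. By Lemma 1 the admissible pairs $(w,b)$ form a compact set, so one of them has $w\circ b=0$. Let $S$ be the support of $w$, on which $b$ vanishes. Cauchy–Schwarz gives
$$1=\langle w,d\rangle\le\sqrt2\,\|d_S\|,\qquad 1/\sqrt2\le\|b\|\le\|e_{S^c}\| .$$
Since $\|d_S\|^2+\|e_{S^c}\|^2=1$, equality holds throughout. Hence $w=2d_S$ and $b=e_{S^c}$. From (6) we obtain
$$\sum_Sd_i=\sum_Se_i=\sum_Sd_ie_i=0,\qquad\sum_Sd_i^2=\tfrac12.\tag{12}$$

Let $I_+$ and $I_-$ be the sets of items $j$ whose observations $(\ell_j,\ell_j)$ and $(-\ell_j,-\ell_j)$, respectively, lie in $S$. The first two equations of (12) give $\sum_{I_+}\ell_j=\sum_{I_-}\ell_j$. The last two give $\sum_j\chi_j\ell_j^2=0$, where $\chi_j=\mathbf 1\{j\in I_+\}+\mathbf 1\{j\in I_-\}-1$. That is,
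$$B^2\sum_j\chi_j+2B\sum_j\chi_jx_j+\sum_j\chi_jx_j^2=0 .$$
The three sums are integers. The first vanishes because $2BA+A^2<B^2$, and then the second vanishes because $A^2<2B$. So $\sum_j\chi_j\ell_j=0$, and $I_+$ splits the $\ell_j$ evenly. This proves NP-hardness.

For the second assertion, take a solvable instance. For any admissible pair with $w\circ b=0$, (12) shows that $d_S,e_S,d_{S^c},e_{S^c}$ are nonzero and orthogonal. Hence $d,e,w,b$ are linearly independent. For a single covariate, these four vectors lie in $\operatorname{span}(d,e,Z^{\perp\mathbf X})$ and are dependent. The admissible pairs for which they are dependent form a compact set on which $w\circ b\ne0$, so $|t|$ is bounded there.

Finally, every instance has $h=O(1/n)$, $\|s_r\|=O(n^{-1/2})$ and $\|s_r\|_1=1$. The pair $(d,e/2)$ shows that $(2,\frac12,0,0)\in\mathcal C$. Unsolvable instances therefore have $t^{\max}<\infty=T$, while satisfying all but the last assumption of Corollary 1. ∎

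*Proof of Theorem 6.* Define $\Lambda:\mathcal V\to\mathbb R^G$ by $\Lambda b=d\circ b$. Then $\Lambda\Lambda^*=K$ and $\Lambda e=s_r$.

For part 1, $\nu=1$ forces $w=d$ and $s=\Lambda b$. By Theorem 2, we must minimize $\|\Lambda b\|^2$ over $b\in\mathcal V$ with $\|b\|^2\le\langle b,e\rangle$ and $\langle b,e\rangle\ge\beta:=1-R$. By shrinking $b$, we may assume $\langle b,e\rangle=\beta$. The point $\beta e$ satisfies the norm constraint strictly, so Lagrangian duality gives the minimum as
$$\sup_{\mu>0}\left\{\frac{\beta^2}{\langle e,(\Lambda^*\Lambda+\mu I)^{-1}e\rangle}-\mu\beta\right\}.$$
By the Woodbury identity, the denominator is $\{1-s_r^\top(K+\mu I)^{-1}s_r\}/\mu$. This gives $v(R)$.

For part 2, let $\mathcal U$ be the range of $\Lambda^*$. The projection of $e$ on $\mathcal U$ has squared norm $\theta$, which is positive because $s_r\neq0$. Write
$$e=\sin\varphi\;e'+\cos\varphi\;e'',\qquad\varphi=\arcsin\sqrt\theta,$$
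with unit vectors $e'\in\mathcal U$ and $e''\in\ker\Lambda$. If $\theta=1$, take $e''=z^{(1)}$. For $0\le\psi<\varphi$, the pair
$$w=d,\qquad b=\cos\psi\,\{\sin(\varphi-\psi)\,e'+\cos(\varphi-\psi)\,e''\}$$
satisfies (6), with $R_D=0$ and $R_Y=\sin^2\psi$. It leaves the estimate unchanged and multiplies the standard error by
$$\Phi(\psi)=\frac{\cos\psi\,\sin(\varphi-\psi)}{\sin\varphi}=\frac12+\frac{\sin(\varphi-2\psi)}{2\sin\varphi}.$$
This factor decreases strictly from one to zero on $[0,\varphi]$. It equals $r$ when $2\psi=\varphi-\arcsin\{(2r-1)\sqrt\theta\}$. Evaluating $\sin^2\psi$ there gives the first inequality in (5).

In terms of $R=\sin^2\psi$, the factor is $1-R-\sqrt{R(1-R)(1-\theta)/\theta}$. This is convex in $R$, so it is at most $1-R/\theta$ on $[0,\theta]$. The second inequality follows.

Now suppose the nonzero eigenvalues of $K$ are equal. Then $\|\Lambda b\|$ is proportional to the distance from $b$ to $\ker\Lambda$. Any $b$ satisfying (6) with $R_Y=\sin^2\psi$ has length $\cos\psi$ and makes the angle $\psi$ with $e$. Its angle with $\ker\Lambda$ is therefore at least $\varphi-\psi$. For $\psi<\varphi$, no covariate with $R_D=0$ can then achieve a factor below $\Phi(\psi)$, which proves equality.

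For part 3, take $\nu=1/(1-\bar R_D)$, $\beta=1-\bar R_Y$, $w=d$, $b=\beta e$ and $s=0$. Condition (3) becomes $\beta^2\|s_r\|_1^2\le(\nu-1)\beta(1-\beta)$, which is the hypothesis. Since $c=0$ and $f\ne0$, Theorem 2 gives $t^{\max}=\infty$. For any $\bar R_Y>0$, the hypothesis holds once $\bar R_D$ is close enough to one. ∎
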